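\documentclass[11pt]{article}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{enumerate}
\usepackage{txfonts}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\DeclarePairedDelimiter{\dbra}{\llbracket}{\rrbracket}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Suc}{\mathcal{S}}
\newcommand{\ml}{Martin-L\"{o}f }

\title{A short proof that exactly the high oracles\\ learn the computable measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barmpalias and Stephan showed that an oracle can identify all computable
(continuous) probability measures in the limit, from random data, if and only
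if it is high. We give a short and direct proof of this theorem, including its
version for a fixed positive probability of success. The harder direction
comes down to the pigeonhole principle and the Borel--Cantelli lemma. It uses
no priority argument and no recursion theorem, and it does not rely on the
corresponding theorem of Adleman and Blum for computable functions.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note is about the following question from algorithmic learning theory:
\begin{equation}\label{eq:problem}
\parbox{12cm}{A stream of bits is drawn from an unknown computable probability
measure. How much computational power does it take to find, in the limit, a
program for a measure with respect to which the stream is random?}
\end{equation}
The learning task in \eqref{eq:problem} was introduced by Vit\'anyi and
Chater \cite{VC}, as a probabilistic counterpart of the explanatory (EX)
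learning of Gold \cite{Gold}. A \emph{learner} is any function $\LL$ from
binary strings to natural numbers, whose values are read as programs for
measures. Randomness is meant in the sense of Martin-L\"of, and infinite
binary sequences are called \emph{reals}.

\begin{defi}[Success of a learner]\label{def:success}
We say that $\LL$ \emph{EX-succeeds on a real} $X$ if the guesses
$\LL(X\restr_s)$ converge to an index of a computable measure for which $X$ is
random. It \emph{EX-succeeds on a measure} $\mu$ if it EX-succeeds on all
$\mu$-random reals.
\end{defi}

Bienvenu, Monin and Shen \cite{BMS} proved that no computable learner
EX-succeeds on all computable measures. The full answer to \eqref{eq:problem}
was found by Barmpalias and Stephan \cite[Theorem 1.2]{BS}. Recall that $g$
\emph{dominates} $h$ if $g(n)>h(n)$ for all sufficiently large $n$, and that a
measure is \emph{continuous} if it has no atoms.

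\begin{thm}[Barmpalias and Stephan]\label{thm:main}
Every function that dominates all computable functions computes a learner
that EX-succeeds on all computable measures. In the other direction, every
learner that EX-succeeds on all computable continuous measures computes a
function that dominates all computable functions.
\end{thm}

By Martin \cite{Martin}, the oracles $A$ that compute such a function are the
\emph{high} ones, those with $A'\geq_T\emptyset''$. So Theorem \ref{thm:main}
parallels the theorem of Adleman and Blum \cite{AB} that the high oracles are
the ones which EX-learn all computable functions.

We know of two earlier proofs. The original proof of the second clause
\cite[Section 3]{BS} first makes the learner guess bounds on randomness
deficiency. It then obtains a measure through a finite injury argument and two
applications of the recursion theorem, and ends with a case analysis of the
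mind changes of the learner. Later, Barmpalias, Fang and Stephan
\cite[Theorem 1.7 and Corollary 1.9]{BFS} established a general equivalence
between learning reals and learning certain measures parametrized by reals.
They derived Theorem \ref{thm:main} by combining this equivalence with the
Adleman--Blum theorem, which supplies the dominating function.

Here we prove the second clause from scratch in about a page. The plan is that
of \cite{BS}, which goes back to \cite{AB}: extract a function from the running
times of the guesses, and test it against a nearly uniform measure whose
samples have only slow explanations. Our contribution is in how the two halves
of this plan are carried out.
\begin{itemize}
\item The test measure defeats all fast programs simultaneously, by
prescribing a short block of bits which is unlikely for each of them. The
blocks are chosen independently of one another, so no priorities arise. The
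support becomes null for each measure that is infinitely often fast, so no
deficiency bounds or fixed points are needed.
\item The dominating function is defined by a single condition on the uniform
measure, and a single inequality carries this condition over to the test
measure. We never track mind changes, or where they fall relative to the
prescribed bits.
\end{itemize}
Section \ref{sec:background} contains the background and the first clause of
Theorem \ref{thm:main}, and Section \ref{sec:hard} the second clause. In
Section \ref{sec:conclusion} we obtain the stronger version
\cite[Theorem 4.2]{BS}, where the learner only succeeds with a fixed positive
probability.

\section{Background and the easier proof}\label{sec:background}
All measures are Borel probability measures on $2^{\omega}$. We write
$\dbra{\sigma}$ for the set of reals extending the string $\sigma$, and
$\mu(\sigma)$ for $\mu(\dbra{\sigma})$. The uniform measure is
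$\lambda(\sigma)=2^{-|\sigma|}$.

Let $(\mu_e)$ be a standard list of the partial computable functions from
strings to rationals in $[0,1]$. It is well known that working with rational
values loses no generality.\footnote{See \cite{JL} and
\cite[Section 2.1]{BFS}; here is the argument. Given a program for a
real-valued computable measure $\mu$, let $m=(\mu+\lambda)/2$ and
$\mu'(\emptyset)=1$. For each $\sigma$ search for rationals $r_0,r_1$ with sum
$1$ and $r_b>(1-2^{-|\sigma|-2})\,m(\sigma b)/m(\sigma)$, and put
$\mu'(\sigma b)=r_b\,\mu'(\sigma)$. Then $\mu'$ is a rational-valued measure
with $\mu'\geq m/2\geq\mu/4$, so every $\mu$-random real is $\mu'$-random.
Hence success on the rational-valued computable measures implies success on
all computable measures. Also, since the passage from $\mu$ to $\mu'$ is
effective, the guesses of any learner can be converted to our list while
preserving success.}
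The \emph{running time} $t_e(n)$ is the least $s$ such that $\mu_e$ halts
within $s$ steps on all strings of length at most $n$, with
$\mu_e(\emptyset)=1$ and $\mu_e(\sigma)=\mu_e(\sigma0)+\mu_e(\sigma1)$ for
$|\sigma|<n$. If there is no such $s$ then $t_e(n)=\infty$.

Thus $t_e$ is nondecreasing and the relation $t_e(n)\leq s$ is decidable. If
$t_e(n)<\infty$ then $\mu_e$ is a probability distribution on the strings of
length $n$, so $\mu_e(B)$ makes sense for any set $B$ of reals which is
determined by the first $n$ bits. Finally, $\mu_e$ is a measure exactly when
$t_e$ is finite everywhere, and then $t_e$ is computable.

\subsection{Two facts about randomness}
Let $\mu$ be a computable measure. A \emph{\ml $\mu$-test} is a uniformly
effectively open sequence $(V_k)$ with $\mu(V_k)\leq 2^{-k}$, and a real is
\emph{$\mu$-random} if it lies outside $\bigcap_k V_k$ for every such test.
The $\mu$-random reals have $\mu$-measure $1$. For the first clause of
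Theorem \ref{thm:main} we use the Levin--Schnorr theorem (see \cite{Levin} or
\cite[Section 4.5]{LV}), where $K$ is prefix-free Kolmogorov complexity:
\begin{equation}\label{eq:levin}
X \text{ is $\mu$-random}\iff
\exists c\in\Nat\ \ \forall n\ \ 2^{-K(X\restr_n)}\leq c\cdot\mu(X\restr_n).
\end{equation}
For the second clause we only use the following, which is the familiar fact
that random reals are weakly random in the sense of Kurtz \cite{Kurtz}:
\begin{equation}\label{eq:kurtz}
\parbox{12cm}{if $(B_i)$ is a computable sequence of clopen sets and
$\inf_i\mu(B_i)=0$, then $\bigcap_i B_i$ contains no $\mu$-random real.}
\end{equation}
Indeed, we get a test by searching, for each $k$, for some $B_i$ with
$\mu(B_i)<2^{-k}$.

\subsection{The first clause of Theorem \ref{thm:main} (easier)}
We use Gold's identification by enumeration, with a time bound as in
\cite{BB,AB} and a randomness check as in \cite{VC}. Let $g$ dominate all
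computable functions, and let $K_s$ be the usual nonincreasing computable
approximation to $K$. Say that a pair $(e,c)\in\Nat^2$ \emph{fits} a string
$\sigma$ of length $s$ if for all $n\leq s$,
\[
t_e(n)\leq g(n)+c
\qquad\text{and}\qquad
2^{-K_s(\sigma\restr_n)}\leq c\cdot\mu_e(\sigma\restr_n).
\]
This is decidable from $g$, since the first inequality guarantees that
$\mu_e(\sigma\restr_n)$ is defined. Fix a computable list of all pairs. Among
the first $|\sigma|$ of them take the earliest $(e,c)$ that fits $\sigma$, and
let $\LL(\sigma)=e$; if none fits, let $\LL(\sigma)=0$. Then $\LL\leq_T g$.

Let $X$ be random for a measure $\mu_j$. Since $t_j$ is computable, it is
dominated by $g$. Together with \eqref{eq:levin} this shows that for large $c$
the pair $(j,c)$ fits every prefix of $X$. Now let $(e,c)$ be the earliest
pair that fits every prefix of $X$. A pair that fails to fit a string also
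fails to fit its extensions, so the finitely many earlier pairs are eventually
discarded and $\lim_s\LL(X\restr_s)=e$. Since $t_e\leq g+c$, the function
$\mu_e$ is a measure, and $X$ is $\mu_e$-random by \eqref{eq:levin}. \qed

\section{The second clause of Theorem \ref{thm:main} (harder)}\label{sec:hard}
The idea is to feed the learner fair coin tosses, and to let $f(n)$ be a time
at which its current guess has halted on the strings of length at most $n$,
except with probability $4^{-n}$. Given a computable $h$, we then tamper with
the coin so that every correct guess needs more than $h(n)$ steps for this
task. We can do so by fixing at most $n$ of the first $h(n)$ tosses, which
multiplies probabilities by at most $2^n$. Hence if $f(n)\leq h(n)$, the guess
at time $f(n)$ is still very likely to be fast, and so it cannot be the final
correct guess.

\subsection{A measure with only slow explanations}
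The next lemma takes the place of \cite[Lemma 3.6]{BS}. Like that lemma, it is
a relative of the existence of computable functions that are almost everywhere
hard to compute \cite{Blum}. Diagonalizing against a sum of time-bounded
measures, as we do in the proof, is a standard device in resource-bounded
measure \cite{Lutz}.

\begin{lem}[Slow explanations]\label{lem:slow}
For every computable function $h$ there are a computable continuous measure
$\nu$ and a closed set $\CC$ with $\nu(\CC)=1$ such that:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item for all large $n$, we have $\nu(\sigma)\leq 2^n\lambda(\sigma)$ whenever
$|\sigma|\leq h(n)$;
\item if $\mu_e$ is a measure and $\CC$ contains a $\mu_e$-random real, then
$t_e$ dominates $h$.
\end{enumerate}
\end{lem}

\begin{proof}
Enlarging $h$ only strengthens the claim, so assume that $h$ is increasing and
$h(n)\geq 2n$. Let $n_0=1$ and $n_{i+1}=h(n_i)$, so that $n_i\geq 2^i$. For
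$i\geq1$ the interval $[n_{i-1},n_i)$ has at least $2^{i-1}\geq i$ positions.
Call its last $i$ positions the \emph{$i$th block}, and let
\[
E_i=\{e<i\ \mid\ t_e(n_i)\leq n_{i+2}\}.
\]
The $2^i$ ways of filling the $i$th block partition $2^{\omega}$ into $2^i$
clopen sets, each determined by the first $n_i$ bits. For each $e\in E_i$
their $\mu_e$-measures add up to $1$. Since $|E_i|\leq i$, by the pigeonhole
principle one of these sets, $B_i$, satisfies
\begin{equation}\label{eq:pigeon}
\sum_{e\in E_i}\mu_e(B_i)\leq i\cdot 2^{-i}.
\end{equation}
We take the first such set, so that $B_i$ is computable from $i$. Let
$\CC=\bigcap_{i\geq 1} B_i$. Let $\nu$ be the measure which fills the $i$th
block as $B_i$ prescribes, for each $i$, and fills all other positions with
independent fair coin tosses. Then $\nu$ is computable and $\nu(\CC)=1$. It is
continuous because infinitely many positions lie outside the blocks.

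To verify (a) and (b), consider any $n\geq n_6$ and let $i\geq 6$ be such that
$n_i\leq n<n_{i+1}$. Note that $h(n)\leq n_{i+2}$.

For (a), only the first $i+2$ blocks have positions below $n_{i+2}$, and
together they have at most $(i+2)^2\leq 2^i\leq n$ positions. So if
$|\sigma|\leq h(n)$, then $\nu(\sigma)$ is either $0$ or $2^k\lambda(\sigma)$,
where $k\leq n$ is the number of block positions below $|\sigma|$.

For (b), if $t_e(n)\leq h(n)$ and $i>e$, then
$t_e(n_i)\leq t_e(n)\leq n_{i+2}$. Hence $e\in E_i$, and
$\mu_e(B_i)\leq i\cdot2^{-i}$ by \eqref{eq:pigeon}. If $t_e$ does not dominate
$h$, this happens for infinitely many $i$. Then $\inf_i\mu_e(B_i)=0$, and by
\eqref{eq:kurtz} no real in $\CC$ is $\mu_e$-random.
\end{proof}

\subsection{The dominating function}\label{sec:dom}
Let $\LL$ be a learner that EX-succeeds on all computable continuous measures,
and let $\Suc$ be the Borel set of reals on which it EX-succeeds. All we use
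about $\LL$ is that
\begin{equation}\label{eq:hyp}
\lambda(\Suc)=1,\quad\text{and}\quad
\nu(\Suc)>0\ \text{ for every computable continuous measure }\nu.
\end{equation}
Consider the reals on which the guess made at time $s$ needs more than $s$
steps to reach length $n$:
\[
U(n,s)=\big\{X\ \mid\ t_{\LL(X\restr_s)}(n)>s\big\}.
\]
This set is determined by the first $s$ bits, and $\LL$ computes the rational
number $\lambda(U(n,s))$ from $n$ and $s$. Fix $n$. If $X\in\Suc$ has final
guess $e$, then $t_e(n)$ is finite, so $X\notin U(n,s)$ for all large $s$.
Since $\lambda(\Suc)=1$, bounded convergence gives $\lim_s\lambda(U(n,s))=0$.
Therefore the function
\[
f(n)=\min\big\{s\geq n\ \mid\ \lambda(U(n,s))\leq 4^{-n}\big\}
\]
is total and computable from $\LL$.

We claim that $f$ dominates every computable function $h$. Suppose instead
that $N=\{n\mid f(n)\leq h(n)\}$ is infinite, and take $\nu$ and $\CC$ from
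Lemma \ref{lem:slow} for this $h$. For $n\in N$ the set $U_n=U(n,f(n))$ is
determined by the first $h(n)$ bits. So clause (a) of the lemma gives
\[
\nu(U_n)\leq 2^n\cdot\lambda(U_n)\leq 2^{-n}
\qquad\text{for all large } n\in N.
\]
By the Borel--Cantelli lemma, $\nu$-almost every real belongs to $U_n$ for only
finitely many $n\in N$. Since $\nu(\Suc\cap\CC)>0$, we can pick such a real
$X$ in $\Suc\cap\CC$.

Let $e$ be the final guess of $\LL$ on $X$. Then $\mu_e$ is a measure and $X$
is a $\mu_e$-random member of $\CC$, so $t_e$ dominates $h$ by clause (b).
Recalling that $f(n)\geq n$, for all large $n\in N$ we have
\[
\LL(X\restr_{f(n)})=e
\qquad\text{and}\qquad
t_e(n)>h(n)\geq f(n).
\]
This says that $X\in U_n$ for all large $n\in N$, contrary to the choice of
$X$. The proof of Theorem \ref{thm:main} is complete. \qed

\section{Concluding remarks}\label{sec:conclusion}
Following \cite{BMS,BS}, say that a learner EX-succeeds on $\mu$ \emph{with
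probability} $q$ if the set $\Suc$ of reals on which it EX-succeeds has
$\mu(\Suc)\geq q$. Our argument also gives the stronger form of the second
clause which is stated in \cite[Theorem 4.2]{BS}.

\begin{thm}[Barmpalias and Stephan]\label{thm:q}
Let $q>0$. Every learner that EX-succeeds with probability $q$ on each
computable continuous measure computes a function that dominates all
computable functions.
\end{thm}

\begin{proof}
By Section \ref{sec:dom} it suffices to check \eqref{eq:hyp}, whose second
part is immediate. For each $\sigma$, the uniform measure conditioned on
$\dbra{\sigma}$ is computable and continuous, so
$\lambda(\Suc\cap\dbra{\sigma})\geq q\cdot\lambda(\sigma)$. Hence the
complement of $\Suc$ has density $1$ at no real. By the Lebesgue density
theorem it is null, that is, $\lambda(\Suc)=1$.
\end{proof}

The requirement of convergence to a single index can be relaxed as well.
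Suppose that we count $X$ as a success whenever the guesses along $X$
eventually stay in a finite set $F$ of indices of measures for which $X$ is
random. Then Theorem \ref{thm:q} remains true, since both steps of
Section \ref{sec:dom} that mention the final guess $e$ apply to all $e\in F$
at once. The finiteness of $F$ is used here, because the point from which
$t_e$ exceeds $h$ in Lemma \ref{lem:slow} depends on $e$. For this reason the
argument does not address behaviorally correct learning, for which we refer
to \cite{BFS}.

\begin{thebibliography}{99}

\bibitem{AB}
L.~M. Adleman and M.~Blum.
Inductive inference and unsolvability.
\emph{J. Symbolic Logic} 56:891--900, 1991.

\bibitem{BFS}
G.~Barmpalias, N.~Fang and F.~Stephan.
Equivalences between learning of data and probability distributions, and their
applications.
\emph{Inform. and Comput.} 262:123--140, 2018.
Numbering as in arXiv:1801.02566.

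\bibitem{BS}
G.~Barmpalias and F.~Stephan.
Algorithmic learning of probability distributions from random data in the limit.
arXiv:1710.11303, 2017.

\bibitem{BMS}
L.~Bienvenu, B.~Monin and A.~Shen.
Algorithmic identification of probabilities is hard.
In \emph{Algorithmic Learning Theory (ALT 2014)}, Springer, 2014.
Extended version with S.~Figueira: arXiv:1405.5139.

\bibitem{BB}
L.~Blum and M.~Blum.
Toward a mathematical theory of inductive inference.
\emph{Inform. and Control} 28:125--155, 1975.

\bibitem{Blum}
M.~Blum.
A machine-independent theory of the complexity of recursive functions.
\emph{J. ACM} 14:322--336, 1967.

\bibitem{Gold}
E.~M. Gold.
Language identification in the limit.
\emph{Inform. and Control} 10:447--474, 1967.

\bibitem{JL}
D.~W. Juedes and J.~H. Lutz.
Weak completeness in $\mathrm{E}$ and $\mathrm{E}_2$.
\emph{Theoret. Comput. Sci.} 143:149--158, 1995.

\bibitem{Kurtz}
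S.~A. Kurtz.
\emph{Randomness and genericity in the degrees of unsolvability}.
PhD thesis, University of Illinois at Urbana-Champaign, 1981.

\bibitem{Levin}
L.~A. Levin.
Randomness conservation inequalities; information and independence in
mathematical theories.
\emph{Inform. and Control} 61:15--37, 1984.

\bibitem{LV}
M.~Li and P.~Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Third edition, Springer, 2008.

\bibitem{Lutz}
J.~H. Lutz.
Almost everywhere high nonuniform complexity.
\emph{J. Comput. System Sci.} 44:220--258, 1992.

\bibitem{Martin}
D.~A. Martin.
Classes of recursively enumerable sets and degrees of unsolvability.
\emph{Z. Math. Logik Grundlagen Math.} 12:295--310, 1966.

\bibitem{VC}
P.~M.~B. Vit\'anyi and N.~Chater.
Identification of probabilities.
\emph{J. Math. Psych.} 76:13--24, 2017.

\end{thebibliography}
\end{document}
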